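# The Relaxation Exponent of the Exchange Monte Carlo Method for Analytic Energy Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*— The temperatures of the exchange Monte Carlo method are usually set from the exchange ratio, which does not tell how long the method must run. In this paper we determine the relaxation time, up to powers of $\log n$, for every real analytic energy function on a fixed compact convex semianalytic set, as the target inverse temperature $n$ tends to infinity. For random-walk Metropolis updates with step size of order $\beta^{-1/2}$ at inverse temperature $\beta$, and $(\log n)^2$ temperatures in geometric progression, it is $n^\theta$. Here $\theta\in[0,1)$ is a rational number given by a Lipschitz stratification. No other setting of temperatures gives a smaller exponent with reversible updates of this step size. If the least rank $\rho$ of the Hessian on the ground state is attained at an interior point, then $\theta=0$ exactly when the real log canonical threshold equals $\rho/2$.**

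## I. INTRODUCTION

The exchange Monte Carlo (MC) method, also called parallel tempering, runs Markov chains at several temperatures and lets neighboring chains trade positions [6]. It is a standard tool for Bayesian learning in hierarchical models. Their energy functions have barriers, and their ground states are analytic sets with singularities [19].

Nagata and Watanabe [11] computed the low temperature limit of the average exchange ratio for an analytic energy. It is governed by the real log canonical threshold $\lambda$, and it is constant along a geometric progression of temperatures. They inferred that the method suits ground states which are analytic sets, and they left open the best number of temperatures and the design of the updates at each temperature. These are questions about the convergence time of the whole algorithm. The scaling theory of [1] and the bounds of [17] avoid part of the difficulty by assuming efficient exploration at each temperature.

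Several convergence bounds are known without that assumption. Those of [20] and [8] require a partition into rapidly mixing regions, and [5] treats simulated tempering for mixtures of Gaussians. Son [16] proved a relaxation time $O(n^{11})$ for nondegenerate double wells with linearly spaced inverse temperatures. Rudzis [15] obtained a polynomial bound for very general energies, with a degree proportional to a bound on the normalized energy. For singular energies, the acceptance rate of the Metropolis algorithm was analyzed in [10]. To our knowledge, the order of the relaxation time of the exchange MC method for singular energies has not been determined.

In this paper we determine it, up to logarithmic factors, for every analytic energy on a fixed compact convex semianalytic set and for reversible updates with steps of order $\beta^{-1/2}$. Theorem 1 gives matching upper and lower bounds with a rational exponent $\theta$, and shows that $(\log n)^2$ geometrically spaced temperatures attain the optimum. Theorem 2 bounds $\theta$ in terms of $\lambda$ and the rank of the Hessian. Theorem 3 gives a lower bound for Metropolis updates with arbitrary step sizes. The lower bounds in Theorems 2 and 3 need a condition on where the least rank is attained.

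The main tool is Mostowski's Lipschitz stratification [9], from which we build random paths in the space of positions and temperatures. Bounding a spectral gap by paths is classical [3]. Lipschitz geometry was applied to Poincaré inequalities on a fixed subanalytic set in [18]. The shortcut argument in Lemma 2 is modeled on Kurdyka and Orro [7].

Sections II and III describe the method and its design. Section IV contains the theorems and proofs. Sections V and VI give the discussion and conclusion.

## II. EXCHANGE MONTE CARLO METHOD

We make the following assumptions throughout.

- $W\subset\mathbb R^d$ is a compact convex semianalytic set with nonempty interior, such as a cube or a ball.
- $H$ is real analytic and nonnegative on a neighborhood of $W$. Its ground state $W_0=\{w\in W:H(w)=0\}$ is neither empty nor all of $W$.
- $\varphi$ is a probability density on $W$, bounded above and below by positive constants.
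- The energy $E$ used by the algorithm is measurable, may depend on $n$, and satisfies, for constants $0<a\le1$ and $b\geq0$,
$$aH-b/n\le E\le H/a+b/n. \tag{1}$$

The basic case is $E=H$. Condition (1) is included to cover empirical energies (Section V). Put
$$p(w|\beta)=\frac{1}{Z(\beta)}e^{-\beta E(w)}\varphi(w),\qquad 0\le\beta\le n .$$
The target is $p_*=p(\cdot|n)$. Given $0\le\beta_0<\dots<\beta_K=n$, write $p_k=p(\cdot|\beta_k)$ and $P=\prod_kp_k$. Each step of the exchange MC method performs one of the following $2K+1$ moves, chosen uniformly at random.

1) Update $w_k$ by a Markov kernel reversible for $p_k$.
2) Exchange $w_k$ and $w_{k+1}$ with probability $\min\{1,\exp((\beta_{k+1}-\beta_k)(E(w_{k+1})-E(w_k)))\}$.

This is the random-scan form of the method. For a stationary step $x\to x'$ of this chain, let $\mathcal E(F)=\frac12\mathbb E(F(x)-F(x'))^2$. The *relaxation time*, or inverse spectral gap, is
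$$T=\sup_F\frac{\mathrm{Var}_P(F)}{\mathcal E(F)}\ \geq\ \frac12 .$$
We write $\mathcal E_k$ for the Dirichlet form of the $k$-th update.

We rescale $w$ and $H$ so that $\operatorname{diam}W=1$ and $H\le1/4$ on $W$. We add $b/n$ to $E$ so that $E\ge aH$. The notation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. The notation $A\preceq B$ means $A\le C(\log n)^CB$. Constants never depend on $n$, $K$ or the temperatures, and $n$ is large.

Let $-\lambda$ be the largest pole of $\int_WH^z\,dw$ and $m$ its order. The number $\lambda$ is rational, and for $1\le\beta\le n$ and $0<t\le1$ we have [19]
$$Z(\beta)\asymp\beta^{-\lambda}(\log2\beta)^{m-1},\qquad \operatorname{vol}\{H\le t^2\}\lesssim t^{2\lambda}(\log (2/t))^{m-1}. \tag{2}$$
Hence, for $1\le\beta\le n$,
$$p(w|\beta)\lesssim\beta^\lambda e^{-a\beta H(w)},\qquad p(w|\beta)\succeq\beta^\lambda\ \text{ if }\beta H(w)\lesssim1. \tag{3}$$
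Since $H\geq 0$ near $W$, we have $|\nabla H|^2\lesssim H$. Thus $\sqrt H$ is Lipschitz on $W$.

## III. DESIGN OF EXCHANGE MONTE CARLO METHOD

A *design* is a choice of $K$, of the temperatures and of the updates. Fix a small $c_0>0$. An update at $\beta$ is *local* if its stationary step $w\to w'$ satisfies
$$\mathbb P(|w-w'|>t\beta^{-1/2})\le c_0^{-1}e^{-c_0t}\qquad(t>0).$$
For $\beta=0$ there is no condition. A design is local if all its updates are local.

The *geometric design* with $K\ge\log n$ has $\beta_k=n^{k/K}$. Its $k$-th update is the Metropolis algorithm with a uniform proposal in the ball of radius $s_k=\beta_k^{-1/2}$. Proposals outside $W$ are rejected. This design is local and needs no information about the singularities of $H$.

As in [11], we use the symmetrized Kullback divergence between neighboring distributions. With $U_k=\int Ep_k\,dw$, its sum over the temperatures is
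$$I=\sum_{k<K}(\beta_{k+1}-\beta_k)(U_k-U_{k+1}).$$
In the geometric design, put $q=n^{1/K}\le e$. Jensen's inequality and (2) give $e^{\beta_kU_k/2}\le Z(\beta_k/2)/Z(\beta_k)\lesssim1$. Summation by parts then yields
$$I\lesssim(q-1)+K(q-1)^2\lesssim(\log n)^2/K. \tag{4}$$

The design problem is to make $T$ as small as possible. We solve it for local designs, up to powers of $\log n$.

## IV. MAIN RESULT

### A. The relaxation exponent

Consider the compact set
$$\Omega=\{z=(w,s):w\in W,\ \sqrt{H(w)}\le s\le1\},\qquad\Gamma=W\times\{1\}.$$
The height $s$ plays the role of $\beta^{-1/2}$. Let $X\subset\mathbb R^{d+1}$ be a large closed cube containing $\Omega$.

By [14], [12], $X$ has a subanalytic Lipschitz stratification compatible with any finitely many compact subanalytic subsets. This is a chain of closed subanalytic sets $X^0\subset\dots\subset X^{d+1}=X$ in which $X^i\setminus X^{i-1}$ is an $i$-dimensional manifold or is empty. The components of these manifolds are the strata, and each prescribed subset is a union of strata. We prescribe $\Omega$, $\Gamma$, $W\times\{0\}$ and one point, so that $X^0\neq\emptyset$.

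Put $\delta_i(z)=\operatorname{dist}(z,X^i)$. Let $P_x$ be the orthogonal projection onto the tangent space of the stratum through $x$. We use two properties of Lipschitz stratifications; see [14] and [13, Prop. 1.5].

- **(S1)** If $x,x'\in X^i\setminus X^{i-1}$ and $|x-x'|\le c\,\delta_{i-1}(x)$, then $\|P_x-P_{x'}\|\lesssim|x-x'|/\delta_{i-1}(x)$.
- **(S2)** A Lipschitz vector field on $X^i$ tangent to the strata extends to a Lipschitz vector field on $X$ tangent to the strata.

For $0<\varepsilon\le1$ define on $\Omega$
$$h=s+\varepsilon,\qquad r_i=h+\delta_i\ \ (0\le i\le d),\qquad M=h^{-2\lambda}r_0r_1\cdots r_{d-1},$$
$$\omega=h^{-1}M^{-1/2},\qquad d\nu=h^{-2\lambda-1}\,dw\,ds .$$
Let $D(z)$ be the infimum of $\int\omega\,|dz|$ over rectifiable paths in $\Omega$ from $z$ to $\Gamma$, and put
$$\Theta(\varepsilon)=\int_\Omega(1+D)^2\,d\nu .$$
Informally, $M(z)$ is the probability of the box of points that resemble $z$, and $D(z)^2$ is the resistance between that box and the highest temperature.

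**Theorem 1:** Under the assumptions of Section II, the limit
$$\theta=\lim_{\varepsilon\to0}\frac{\log\Theta(\varepsilon)}{2\log(1/\varepsilon)}$$
exists, is a nonnegative rational number, and depends only on $H$ and $W$. Moreover:

1) The geometric design with $K\ge\log n$ satisfies $T\preceq K^4\exp(C(\log n)^2/K)\,n^\theta$.
2) Every local design satisfies $T\succeq n^\theta$.

In particular, the geometric design with $K=\lceil(\log n)^2\rceil$ has $n^\theta\preceq T\preceq n^\theta$, and it is optimal among local designs up to a power of $\log n$.

The proof occupies Subsections B to D. We call a set or function *definable* if it is globally subanalytic, and we use the following standard facts.

- **(D1)** In a definable family of compact sets, the number of connected components is bounded, and the relation of lying in the same component is definable. Two points in one component are joined in it by an arc whose length inside any ball of radius $t$ is at most $Ct$. These follow from Hardt triviality and Crofton's formula [4], [21].
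- **(D2)** The intersection of a fixed compact definable set of dimension at most $j$ with a ball of radius $t$ is covered by $C(t/t')^j$ balls of radius $t'\le t$ [21].
- **(D3)** If the integral of a definable function with a parameter $\varepsilon$ is finite and positive, it is asymptotic to $c\,\varepsilon^\alpha(\log(1/\varepsilon))^l$ as $\varepsilon\to0$, where $\alpha$ is rational and $l\geq0$ is an integer [2].

### B. Two geometric lemmas

In this subsection $\ell=\log(2/\varepsilon)$, and constants are independent of $\varepsilon$.

We have $r_0\ge\dots\ge r_d\asymp h$, because $W\times\{0\}\subset X^d$. The $r_i$ are 2-Lipschitz. Hence $M(z)\asymp M(z')$ whenever $|z-z'|\lesssim h(z)\asymp h(z')$. If $h\gtrsim1$, then $M\asymp1$ and $D\lesssim1$. The function $D$ is continuous, since $W$ is convex and $\sqrt H$ is Lipschitz.

By (D2) and induction on $j\le d$, for $t_0\ge\dots\ge t_j>0$,
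$$\{z:\delta_i(z)\le t_i\ (i\le j)\}\ \text{ is covered by }\ C\prod_{i<j}(t_i/t_j)\ \text{ balls of radius }t_j. \tag{5}$$
For $j=d$ this set has volume $\lesssim t_0\cdots t_d$. We have $d\nu/M\asymp dz/(r_0\cdots r_d)$. Splitting $\Omega$ according to the dyadic sizes of the $r_i$, and using (2) for the second bound, gives
$$\int_\Omega\frac{d\nu}{M}\lesssim\ell^{d+1},\qquad 1\lesssim\nu(\Omega)\lesssim\ell^m. \tag{6}$$

**Lemma 1:** There is a random homeomorphism $g$ of $\mathbb R^{d+1}$, with a deterministic bi-Lipschitz constant, which preserves every stratum and has the following property. For $0\le j\le d$, all $y,z$, and all $t>0$ with $t\ge\delta_j(z)$,
$$\mathbb P(|g(z)-y|\le t)\lesssim\prod_{i<j}\frac{t}{t+\delta_i(z)}. \tag{7}$$

(proof) Fix $1\le i\le d$. For $\xi\in\mathbb R^{d+1}$ put $V_\xi(x)=\delta_{i-1}(x)P_x\xi$ on $X^i\setminus X^{i-1}$, and $V_\xi=0$ on $X^{i-1}$. This field is Lipschitz on $X^i$. For $|x-x'|\le c\,\delta_{i-1}(x)$ this follows from (S1), and otherwise from $|V_\xi(x)|+|V_\xi(x')|\lesssim|\xi||x-x'|$.

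For each basis vector $\xi$, extend $V_\xi$ to $X$ by (S2), and then to a Lipschitz field on $\mathbb R^{d+1}$. Define $V_\xi$ for other $\xi$ by linearity, so that $\operatorname{Lip}(V_\xi)\lesssim|\xi|$. Its flow preserves the strata, by uniqueness of solutions and induction on their dimension. For $|\xi|\le\eta$, its time-one map $g_{i,\xi}$ is uniformly bi-Lipschitz and fixes $X^{i-1}$ pointwise.

Let $x\in X^i\setminus X^{i-1}$ and $r=\delta_{i-1}(x)$, and let $x_\xi$ be the trajectory from $x$. Up to time one, Gronwall's inequality gives $|x_\xi-x|\lesssim\eta r$ and $|x_\xi-x_{\xi'}|\lesssim r|\xi-\xi'|$. We integrate the identity
$$V_\xi(x_\xi)-V_{\xi'}(x_{\xi'})=V_{\xi-\xi'}(x)+[V_{\xi-\xi'}(x_\xi)-V_{\xi-\xi'}(x)]+[V_{\xi'}(x_\xi)-V_{\xi'}(x_{\xi'})]$$
and obtain
$$g_{i,\xi}(x)-g_{i,\xi'}(x)=rP_x(\xi-\xi')+O(\eta r|\xi-\xi'|).$$
Fix $\eta$ so small that the left side has norm at least $r|\xi-\xi'|/2$ whenever $\xi-\xi'$ is tangent at $x$. Let $g_i=g_{i,\xi}$ with $\xi$ uniform in the ball of radius $\eta$. By Fubini's theorem,
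$$\mathbb P(|g_i(x)-y|\le t)\lesssim(t/\delta_{i-1}(x))^i. \tag{8}$$

Take $g_1,\dots,g_d$ independent and put $g=g_1\circ\dots\circ g_d$. Let $x_i$ be a point of $X^i$ nearest to $z$, and put $t_i=t+\delta_i(z)$ and $y_i=(g_1\circ\dots\circ g_{i-1})^{-1}(y)$. The maps $g_{i+1},\dots,g_d$ fix $x_i$. Therefore $|g(z)-y|\le t$ implies
$$|g_i(x_i)-y_i|\le Ct_i\qquad(1\le i\le j).$$
Given $g_1,\dots,g_{i-1}$, the $i$-th of these events has probability $\lesssim(t_i/t_{i-1})^i$. This is trivial if $t_{i-1}\le2t_i$. Otherwise $\delta_{i-1}(x_i)\ge t_{i-1}-t_i\ge t_{i-1}/2$, and (8) applies. The product of these bounds is $t_j^j/(t_0\cdots t_{j-1})$, and $t_j\le2t$. (Q.E.D)

Every realization of $g$ preserves $\Omega$, $\Gamma$, $W\times\{0\}$ and the $X^i$. Consequently $h,r_i,M,\omega,D$ and $\nu$ change under $g$ by at most constant factors.

**Lemma 2:** There is a rational $\theta\ge0$ such that $\varepsilon^{-2\theta}\lesssim\Theta(\varepsilon)\lesssim\varepsilon^{-2\theta}\ell^C$.

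(proof) We compare $D$ with a definable function. For $0\le j\le d$, $\tau\ge1$ and positive numbers $t=(t_0,\dots,t_{j-1})$, put
$$A(j,t,\tau)=\{z\in\Omega:\ e^{-2}t_i\le r_i\le e^2t_i\ (i<j),\ \ r_j\omega\le\tau\}.$$
These sets form a definable family, with $\varepsilon$ as a further parameter. Call two points *$\tau$-linked* if they lie in the same component of some $A(j,t,\tau)$.

*Step 1. The function $\Psi=D+\tau\ell$ has comparable values at $\tau$-linked points.*

It suffices to find constants $L,C_1$ such that, among any $L$ points of $A(j,t,\tau)$, two have values of $\Psi$ within a factor $C_1$. Indeed, by the intermediate value theorem $\Psi$ then varies by a factor at most $(2C_1)^L$ on each component.

Take $L$ points. To each one assign the least $i\le j$ with $r_i\le4^{j-i}r_j$. Keep at least $L/(d+1)$ points $z^1,z^2,\dots$ with the same $i$. They satisfy $r_i\omega\lesssim\tau$, and $r_l\geq4r_i$ for $l<i$.

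Put $R_l=r_l(z^1)$ and $J=\prod_{l<i}(R_l/\varepsilon)$. Let $x^k\in X^i$ be nearest to $z^k$. For $l<i$ we have
$$\tfrac34r_l(z^k)\le\delta_l(x^k)\le2r_l(z^k),$$
so $\delta_l(x^k)\asymp R_l$. By (5), all possible values of all the $g(x^k)$ lie in a union of $CJ$ balls of radius $\varepsilon$. By (7), $g(x^k)$ falls in any one of them with probability $\lesssim1/J$. So the possible values of each $g(x^k)$ meet at least $cJ$ of the balls.

It follows that one ball, with center $y$, is met for at least $c'L$ indices $k$. For each such $k$ choose a realization $g^k$ sending $x^k$ into this ball. Then $|g^k(z^k)-y|+\varepsilon\lesssim r_i(z^k)$, so $g^k(z^k)$ belongs to
$$B=\{z\in\Omega:(|z-y|+\varepsilon)\,\omega(z)\le C\tau\}.$$
If $L$ is a large enough constant, (D1) puts two of these points in one component of $B$. The arc given by (D1) has
$$\int\omega\,|dz|\lesssim\tau\int\frac{|dz|}{|z-y|+\varepsilon}\lesssim\tau\ell .$$
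Since $D\circ g^k\asymp D$, the two original points have comparable values of $\Psi$.

*Step 2. There are constants $N_0,C_2$ such that each $z$ is joined to $\Gamma$ by at most $N_0$ successive $\tau$-links, with $\tau=C_2(1+D(z))$.*

Take a path from $z$ to $\Gamma$ with $\omega$-length less than $1+D(z)$. After a point with $s\le1/2$, the path continues for a Euclidean length at least $h/4$, which costs $\gtrsim M^{-1/2}$. At a point with $s>1/2$ we have $M\asymp1$. Since $r_d\omega\asymp M^{-1/2}$, we can choose $C_2\geq1$ so that $r_d\omega\le\tau$ along the whole path.

We show by downward induction on $j$ that a subarc on which $r_i\omega\ge\tau$ for all $i<j$ has its ends joined by at most $N_j$ links. On such a subarc,
$$|d\log r_i|\le2|dz|/r_i\le2\omega|dz|/\tau\qquad(i<j).$$
So $r_i$ stays within a factor $e^2$ of its initial value $t_i$. If $j=d$, the subarc lies in $A(d,t,\tau)$, and $N_d=1$.

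If $j<d$, follow the subarc until it meets $A(j,t,\tau)$. Link that point to the last point of the subarc in the same component, and continue from there. If $Q$ bounds the number of components, this uses at most $Q$ links. It leaves at most $Q+1$ subarcs, on each of which $r_j\omega\ge\tau$. Thus $N_j=Q+(Q+1)N_{j+1}$ suffices. The case $j=0$ proves Step 2.

*Step 3.* Let $\tau_*(z,\varepsilon)$ be the infimum of the $\tau\ge1$ for which $z$ is joined to $\Gamma$ by at most $N_0$ successive $\tau$-links. It is definable by (D1). Steps 1 and 2, with $D=0$ on $\Gamma$, give
$$\tau_*\lesssim1+D\lesssim\ell\,\tau_* .$$
Now apply (D3) to $\int\tau_*^2\,d\nu$. The exponent $\theta$ is nonnegative because $\Theta\ge\nu(\Omega)\gtrsim1$. (Q.E.D)

### C. The upper bound

Consider the geometric design. For functions $f_0,\dots,f_k$ on $W$ put
$$\mathcal D_k=\sum_{j\le k}\mathcal E_j(f_j)+\frac12\sum_{j<k}\int\min(p_j,p_{j+1})(f_j-f_{j+1})^2\,dw ,$$
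where
$$\mathcal E_j(f)=\frac{1}{2\operatorname{vol}B(0,s_j)}\iint_{|w-w'|\le s_j}\min(p_j(w),p_j(w'))\,(f(w)-f(w'))^2\,dw\,dw' .$$
Let $\bar f_0$ be the Lebesgue mean of $f_0$ over $W$.

**Lemma 3:** For every $k\le K$,
$$\int(f_k-\bar f_0)^2p_k\,dw\preceq Kn^\theta\,\mathcal D_k .$$

(proof) Take $\varepsilon=s_k$. Let $j(s)$ be the largest $j\le k$ with $s_j\ge s$, so that $s_{j(s)}\asymp h$. For $z=(w,s)\in\Omega$, let $u(z)$ be the mean of $f_{j(s)}$ over $W\cap B(w,s_{j(s)})$. Then $u=\bar f_0$ on $\Gamma$.

Define a measure $\mathsf e$ on $\mathbb R^{d+1}$ of total mass $\mathcal D_k$ by placing the $dw$-integrand of each term with index $j$ at the point $(w,s_j)$.

*One step.* Suppose $z,z'\in\Omega$ and $|z-z'|\lesssim h(z)\asymp h(z')$. Write $h=h(z)$. We claim that
$$|u(z)-u(z')|^2\preceq Kh^{2\lambda-d}\,\mathsf e(B(z,Ch)). \tag{9}$$
Let $Q=W\cap B(w,C'h)$ contain both averaging sets. These three sets have volume $\asymp h^d$. On $Q$ we have $\sqrt H\lesssim h$, so (3) gives $p_i\succeq h^{-2\lambda}$ there for every $i$ between $j(s)$ and $j(s')$.

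Cut the segment between two points of the convex set $Q$ into a fixed number of equal pieces, each of length at most $s_i$. The endpoints of each piece depend linearly and invertibly on the two points. Therefore
$$\iint_{Q\times Q}(f_i(x)-f_i(x'))^2\lesssim\iint_{Q\times Q,\ |x-x'|\le s_i}(f_i(x)-f_i(x'))^2 .$$
This bounds the squared difference between $u(z)$ and the mean of $f_{j(s)}$ over $Q$ by the right side of (9). The same holds for $z'$. The two means over $Q$ have squared difference $\lesssim Kh^{-d}\sum_i\int_Q(f_i-f_{i+1})^2$, summed over the intermediate levels. This proves (9).

*Random paths.* Apply (9) to $g(z)$ and $g(z')$. By (7) with $j=d$, a given point lies in $B(g(z),Ch)$ with probability $\lesssim h^d/(r_0\cdots r_{d-1})=h^{d-2\lambda}/M(z)$. Hence
$$\mathbb E|u(g(z))-u(g(z'))|^2\preceq K\mathcal D_k/M(z).$$
Cut a path from $z$ to $\Gamma$ at points $z_0=z,z_1,\dots$, so that the piece starting at $z_i$ has Euclidean length $h(z_i)/4$, except that the last piece may be shorter. The last piece lies where $M\asymp1$. Thus $\sum_iM(z_i)^{-1/2}\lesssim1+\int\omega|dz|$. Minkowski's inequality and $g(\Gamma)=\Gamma$ give
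$$\mathbb E(u(g(z))-\bar f_0)^2\preceq K(1+D(z))^2\mathcal D_k .$$
We integrate against $\nu$, which $g$ preserves up to constants, and use Lemma 2:
$$\int_\Omega(u-\bar f_0)^2d\nu\preceq K\Theta(s_k)\mathcal D_k\preceq Kn^\theta\mathcal D_k. \tag{10}$$

*Return to $p_k$.* Put $\sigma(w)=\max(\varepsilon/2,\sqrt{H(w)})\le1/2$, and let $\sigma(w)\le s\le2\sigma(w)$. We claim that
$$p_k(w)\lesssim p_i(w)\qquad(j(s)\le i\le k). \tag{11}$$
If $\sqrt{H(w)}\le\varepsilon/2$, then $j(s)=k$. Otherwise $\beta_iE(w)\gtrsim1$. With $x=\beta_k/\beta_i$, (2) then gives $p_k(w)/p_i(w)\lesssim x^\lambda e^{-c(x-1)}\lesssim1$.

Write $j=j(s)$ and
$$f_k(w)-\bar f_0=[f_k(w)-f_j(w)]+[f_j(w)-u(w,s)]+[u(w,s)-\bar f_0].$$
Square this and integrate against $p_k(w)\,dw\,ds/s$ over $\sigma(w)\le s\le2\sigma(w)$.

- The first bracket contributes $\lesssim K\mathcal D_k$, by telescoping and (11).
- The second contributes $\lesssim\mathcal D_k$, by Jensen's inequality and (11). Here we use that $p_j\asymp1/Z(\beta_j)$ on $W\cap B(w,s_j)$.
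- The third is bounded by (10), because $p_k(w)\lesssim p_j(w)\lesssim h^{-2\lambda}$ and $s\asymp h$.

This proves the lemma. (Q.E.D)

Lemma 3 concerns one position moving through the temperatures. The next lemma transfers it to the exchange MC method, in the direction opposite to Zheng's comparison [22]. Carrying one position through the others is the device of [20]. We control its cost by the divergence $I$.

**Lemma 4:** Suppose that $\mathrm{Var}_{p_k}(f_k)\le B\,\mathcal D_k$ for all $k$ and all $f_0,\dots,f_k$. Then $T\lesssim K^3e^{4I}B$.

(proof) Let $x,y$ be independent with law $P$. Put $Y_i=\log(p_i(y_i)/p_{i+1}(y_i))$ and $S=\sum_{i<K}Y_i$. The $Y_i$ are independent, $\mathbb Ee^{-Y_i}=1$, and $\mathbb ES\le I$.

Since $\mathbb ES^-\le\mathbb Ee^{-S}=1$, we have $\mathbb P(S>4I+4)\le1/4$. By the maximal inequality for nonnegative martingales, the probability that some initial partial sum of the $Y_i$ is below $-\log8$ is at most $1/8$. The same holds for the final partial sums. So, with probability at least $1/2$,
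$$L_{j,k}:=\prod_{j\le i<k}e^{-Y_i}\ge e^{-4I-9}\qquad\text{for all }j\le k\le K. \tag{12}$$
Let $G$ be this event. Let $G_k\supset G$ be the event that (12) holds for one given $k$; it depends only on $y_0,\dots,y_{k-1}$. Replace the coordinates of $x$ by those of $y$ one at a time, starting from index 0. This gives
$$\mathrm{Var}_P(F)\le2\,\mathbb E[1_G(F(x)-F(y))^2]\le4(K+1)\sum_k\mathbb E\big[1_{G_k}\mathrm{Var}_{p_k}F(y_{<k},\cdot,x_{>k})\big].$$

For fixed $k$, apply the hypothesis to
$$f_j(w)=F(y_0,\dots,y_{j-1},w,y_j,\dots,y_{k-1},x_{>k}),\qquad 0\le j\le k .$$
The density of $P$ at this configuration is
$$L_{j,k}\;p_j(w)\prod_{i<k}p_i(y_i)\prod_{i>k}p_i(x_i).$$
The configurations for $j$ and $j+1$ differ by one exchange. So on $G_k$, each term of $\mathcal D_k$ is at most $e^{4I+9}$ times the corresponding part of the Dirichlet form of an update or an exchange. That is,
$$\mathbb E[1_{G_k}\mathcal D_k]\le e^{4I+9}(2K+1)\,\mathcal E(F).$$
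Summing over $k$ proves the lemma. (Q.E.D)

Lemmas 3 and 4, with (4), prove part 1) of Theorem 1.

### D. The lower bound

For a function $f$ on $W$, the function $F=\sum_kf(w_k)$ is unchanged by exchanges. Therefore every design satisfies
$$T\ge\frac{\mathrm{Var}_{p_*}(f)}{\max_k\mathcal E_k(f)}. \tag{13}$$
Let $1\le L\le n$ and $\varepsilon=n^{-1/2}/L$. We take
$$f(w)=D\big(w,\sqrt{H(w)}\big).$$
All constants below, including the powers of $\log n$, are independent of $L$.

Joining $(w,\sqrt{H(w)})$ to $(w,s)$ vertically and using the Cauchy–Schwarz inequality, we get
$$(f(w)-D(w,s))^2\preceq\int_{\sqrt{H(w)}}^s\frac{ds'}{(s'+\varepsilon)M(w,s')}.$$
Since $(s+\varepsilon)^{-2\lambda}\le(s'+\varepsilon)^{-2\lambda}$, (6) gives
$$(s+\varepsilon)^{-2\lambda}\int_{\sqrt H\le s}(f(w)-D(w,s))^2\,dw\preceq1\qquad(0\le s\le1). \tag{14}$$
The case $s=1$ shows that $\int_Wf^2dw\preceq1$.

**Lemma 5:** Every local update at any $\beta\in[0,n]$ has Dirichlet form $\mathcal E_\beta(f)\preceq1$.

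(proof) Put $t=(\log n)^2\beta^{-1/2}$ and $s=C_3t$, where $C_3$ is a large constant. If $s>1/2$ or $\beta=0$, then $p(\cdot|\beta)\preceq1$, and $\mathcal E_\beta(f)\le2\int f^2p(\cdot|\beta)\preceq1$.

Suppose $s\le1/2$, and let $w\to w'$ be a stationary step. By (3) and locality, $\sqrt{H(w)}\le t$ and $|w-w'|\le t$ outside an event of probability $n^Ce^{-c(\log n)^2}$. That event is negligible, because $f\le n^C$. Outside it, the segment from $(w,s)$ to $(w',s)$ lies in $\Omega$, and so
$$|D(w,s)-D(w',s)|\lesssim M(w,s)^{-1/2}.$$
Both $w$ and $w'$ have density $p(\cdot|\beta)\preceq(s+\varepsilon)^{-2\lambda}$. Hence (14) controls the replacement of $f$ by $D(\cdot,s)$. What remains is
$$s^{-2\lambda}\int_{\sqrt H\le s}\frac{dw}{M(w,s)} ,$$
which is $\preceq1$ by (6), restricted to the heights between $s$ and $2s$. (Q.E.D)

(proof of Theorem 1) The existence and rationality of $\theta$ are Lemma 2, and part 1) has been proved. Part 2) is trivial if $\theta=0$, so assume $\theta>0$. Integrating (14) against $ds/(s+\varepsilon)$ and using Lemma 2 and (6), we obtain
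$$L^{2\theta}n^\theta\lesssim\Theta(\varepsilon)\preceq1+\int_\Omega f(w)^2\,d\nu. \tag{15}$$

Apply Lemma 3 to the geometric design with $K=\lceil\log n\rceil$ and all $f_j=f$. By Lemma 5 and $\int_W f^2dw\preceq1$, it gives $\int f^2p_k\preceq n^\theta$ for every $k$. For $s\ge n^{-1/2}$ there is a $k$ with $s_k\asymp s$, and then $h^{-2\lambda}\preceq p_k$ on $\{\sqrt H\le s\}$. So the part $s\ge n^{-1/2}$ of the integral in (15) is $\preceq n^\theta$.

The part $s<n^{-1/2}$ of $\nu$ has total mass $\preceq1$. Its $w$-marginal has density
$$\lesssim\varepsilon^{-2\lambda}1_{\{H\le1/n\}}\preceq L^{2\lambda}p_* .$$
Write $f$ as its $p_*$-mean plus a remainder. The squared mean is $\preceq n^\theta$, so (15) becomes
$$L^{2\theta}n^\theta\preceq n^\theta+L^{2\lambda}\,\mathrm{Var}_{p_*}(f).$$
Choose $L$ to be a sufficiently large fixed power of $\log n$. Then the first term on the right can be absorbed, and $\mathrm{Var}_{p_*}(f)\succeq n^\theta$. Part 2) follows from (13) and Lemma 5.

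Finally, the definition of $\theta$ does not involve $E$ or $\varphi$. Parts 1) and 2) identify it with $\lim\log T/\log n$ for one design, so it does not depend on the stratification or the normalization. (Q.E.D)

### E. The size of the exponent

We next relate $\theta$ to familiar invariants. Put
$$\rho=\min_{w\in W_0}\operatorname{rank}\nabla^2H(w),\qquad\Delta=\lambda-\rho/2,\qquad\kappa=\min(1,\Delta).$$

By resolution of singularities [19], $W$ is covered by the images of finitely many analytic maps $G:[0,1]^d\to W$, each injective on the open cube, such that
$$H(G(u))\asymp u^{2\alpha},\qquad|\det G'(u)|\asymp u^\gamma$$
for multi-indices $\alpha,\gamma$. Since $\int_W H^{-z}<\infty$ for $z<\lambda$, we have $\gamma_i+1\ge2\lambda\alpha_i$. Fix any such family, and let $N\geq2$ be the largest value of $2\sum_i\alpha_i$ in it.

The lower bounds need the following condition.

**(R)** The rank $\rho$ is attained at a point $w_0\in W_0$ interior to $W$, or $\rho=0$ and $w_0\in W_0$ is any point of rank zero.

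Near $w_0$ the splitting lemma gives analytic coordinates in which $H=|x|^2+H_1(y)$, where $x\in\mathbb R^\rho$ and $H_1\ge0$ has zero Hessian at the origin. Let $\mu\ge4$ be the order of vanishing of $H_1$. If $\Delta>0$, then $\rho<d$ and $\mu<\infty$. For $\rho=0$ this is clear, and for interior $w_0$ we would otherwise have $\operatorname{vol}\{H\le t^2\}\gtrsim t^\rho$.

**Theorem 2:** We have $\Delta\ge0$ and
$$\theta\le\kappa\,(1-2/N)<1 .$$
If (R) holds and $\Delta>0$, then
$$\theta\ge\kappa\,(1-2/\mu)\ge\kappa/2 .$$
In particular, under (R), $\theta=0$ if and only if $\lambda=\rho/2$.

(proof) *A covering set.* Near each point of $W_0$, some $\rho$ of the partial derivatives of $H$ have independent gradients. Their common zero set is a manifold of dimension $d-\rho$, whose distance from a nearby $w$ is $\lesssim|\nabla H(w)|\lesssim\sqrt{H(w)}$. By compactness, there is a compact subanalytic set $Y$ with
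$$\dim Y\le d-\rho,\qquad\operatorname{dist}(w,Y)\lesssim\sqrt{H(w)}\quad(w\in W).$$
By (D2), summed over dyadic distances from $Y$, for fixed $c>0$ and all $w$ and $s,t>0$,
$$\int_{W\cap B(w,t)}e^{-cH/s^2}dw'\lesssim t^d\min(1,s/t)^\rho. \tag{16}$$
Comparing with (2) gives $\Delta\ge0$.

*Upper bound.* Take $\varepsilon=n^{-1/2}$, and choose the stratification compatible also with $Y\times\{0\}$. Then $r_i\asymp h$ on $\Omega$ for $i\ge d-\rho$. Every $r_i$ is nondecreasing in $s$, since $\delta_i$ is 1-Lipschitz. Thus, for $s\le s'$ and $h'=s'+\varepsilon$,
$$M(w,s')\gtrsim(h/h')^{2\Delta}M(w,s),\qquad|D(w,s)-D(w,s')|\preceq(h'/h)^\Delta M(w,s)^{-1/2}. \tag{17}$$

Work in one chart $G$. For $z=(G(u),s)\in\Omega$ and $v\in[1,\infty)^d$, put
$$\Phi_v(z)=\big(G(v_1u_1,\dots,v_du_d),\ C_4v^\alpha h\big),$$
whenever all $v_iu_i\le1$ and the last coordinate is at most 1. For a large constant $C_4$ this point lies in $\Omega$. In the coordinates $(u,h)$, the measure $\nu$ is comparable to
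$$h^{-2\lambda}\,\frac{dh}{h}\,\prod_iu_i^{\gamma_i+1}\frac{du_i}{u_i}.$$
Since $\prod_iv_i^{2\lambda\alpha_i-\gamma_i-1}\le1$, the image of $\nu$ under $\Phi_v$ is $\lesssim\nu$. By (6),
$$\int M(\Phi_v(z))^{-1}d\nu(z)\preceq1\quad\text{uniformly in }v. \tag{18}$$

Fix a small constant $c_1$. If $C_4h>c_1$, then $D(z)\lesssim1$; this always happens in a chart with $\alpha=0$. Otherwise move vertically to $\Phi_{(1,\dots,1)}(z)$, at cost $\lesssim M(z)^{-1/2}$.

Then repeat the following step until the height exceeds $c_1$. Among the indices with $\alpha_i>0$, choose one for which $v_iu_i$ is least, and replace $v_i$ by $2^tv_i$ for $0\le t\le1$. Let $z_t$ be the resulting curve and $s\ge\varepsilon$ its initial height. Since $\prod_i(v_iu_i)^{\alpha_i}\lesssim s$, the chosen coordinate is $\lesssim s^{2/N}$. So the curve is well defined if $c_1$ is small, and its speed is $\lesssim s^{2/N}$. Following it gives
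$$|D(z_0)-D(z_1)|\lesssim s^{-(1-2/N)}\int_0^1M(z_t)^{-1/2}dt .$$
Alternatively, we can rise to the height $\min(1,Cs^{2/N})$, cross horizontally and descend. By (17) this gives
$$|D(z_0)-D(z_1)|\preceq s^{-\Delta(1-2/N)}\big(M(z_0)^{-1/2}+M(z_1)^{-1/2}\big).$$
Use the first bound if $\Delta\ge1$ and the second otherwise.

Each step at least doubles the height, so there are $O(\log n)$ steps. As $z$ varies, only $O((\log n)^d)$ vectors $v$ occur at their ends. At the final point $D\lesssim1$. Squaring, integrating and using (18), we get $\Theta(\varepsilon)\preceq\varepsilon^{-2\kappa(1-2/N)}$. This is the upper bound.

*Lower bound.* Put $r=n^{-1/\mu}$ and $f(w)=\max(0,1-|w-w_0|/r)$. Each of the sets $\{|w-w_0|\le r/2\}$ and $\{r\le|w-w_0|\le2r\}$ contains a subset of $W$ of volume $\gtrsim r^{d-\rho}n^{-\rho/2}$ on which $H\lesssim1/n$. For interior $w_0$ take $|x|\le n^{-1/2}$, and for $\rho=0$ use the convexity of $W$. By (3),
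$$\mathrm{Var}_{p_*}(f)\succeq r^{d-\rho}n^\Delta .$$

Consider a Metropolis update at $\beta$ with a uniform proposal in a ball of radius $\sigma$, and put $s=\min(1,\beta^{-1/2})$. Bound the minimum of the two densities by their geometric mean, and note that $f(w)\ne f(w')$ forces one of the two points into $B(w_0,r)$. Then (3) and two applications of (16) give
$$\mathcal E_\beta(f)\lesssim s^{-2\lambda}r^d\min(1,s/r)^\rho\cdot\min(1,\sigma/r)^2\min(1,s/\sigma)^\rho. \tag{19}$$
For $s\ge r$ this is at most $r^{d-\rho}r^{-2\Delta}$. For $s\le r$ and $\sigma=s$ it equals $r^{d-\rho}s^{-2\Delta}(s/r)^2$. By (13), the geometric design has
$$T\succeq\min_{n^{-1/2}\le s\le r}(s\sqrt n)^{2\Delta}(r/s)^2=n^{\kappa(1-2/\mu)} .$$
Theorem 1 now gives the lower bound on $\theta$. (Q.E.D)

Thus, under (R), the threshold $\lambda$ and the rank $\rho$ determine $\theta$ within a factor of two. If also $N=\mu$, the two bounds coincide. The same test function limits what larger steps can achieve.

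**Theorem 3:** Assume (R) and $\Delta>0$. Every design whose updates are Metropolis updates with uniform proposals in balls, with arbitrary temperatures and arbitrary radii, satisfies
$$T\succeq n^{(1-2/\mu)\min(\kappa,\,\rho/2)} .$$

(proof) For $s\le r$, the product of the last two factors in (19) is at most $(s/r)^{\min(2,\rho)}$ for every $\sigma$. This is seen by checking the ranges $\sigma\le s$, $s\le\sigma\le r$ and $\sigma\ge r$. Repeat the last step of the preceding proof with $\min(2,\rho)$ in place of the power 2. (Q.E.D)

## V. DISCUSSION

We discuss the exchange ratio, Bayesian learning, and the limits of the results.

First, the exchange ratio does not predict the relaxation time. For an integer $L\ge1$, consider
$$H_L=|x|^2+|y_1|^2\cdots|y_L|^2,\qquad x,y_i\in\mathbb R^2,$$
on a product of unit discs. Every $H_L$ has $\lambda=2$, so all of them have the same limiting exchange ratio in the formula of [11]. For $L=1$ we have $\rho=4$ and $\theta=0$. For $L\ge2$ we have $\rho=2$, $\kappa=1$, and $\mu=2L$ at the origin.

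To find $N$, use polar coordinates with radii $u_0=|x|$ and $u_i=|y_i|$, and put $q_j=u_1\cdots u_j$. Where $q_j\le u_0\le q_{j-1}$, substitute $u_0=q_{j-1}v$ and $u_j=vv'$. Where $u_0\le q_L$, substitute $u_0=q_Lv$. These charts give $N=2L$. Hence
$$\theta(H_L)=1-1/L .$$
By Theorem 3, no choice of temperatures and proposal radii lowers this exponent. The example also shows that the bound $\theta<1$ cannot be improved uniformly in $H$ and $d$.

Theorem 2 thus refines the expectation of [11] about ground states that are analytic sets. Suppose the ground state is a finite union of disjoint compact manifolds in the interior of $W$, with $H$ nondegenerate in the normal directions. Then $\lambda=\rho/2$, and the relaxation time is polylogarithmic, whatever the barriers and local minima. Under (R), any excess of $\lambda$ over $\rho/2$ costs a power of $n$.

Second, the theorems apply to Bayesian posteriors. Let $H$ be the Kullback information of a realizable model, analytic and nonnegative near $W$, and let $E$ be the empirical log likelihood ratio of $n$ samples. Under the fundamental conditions of [19], the quantity $\psi_n=\sup_{W\setminus W_0}\sqrt n\,|E-H|/\sqrt H$ is bounded in probability. Since
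$$|E-H|\le H/2+\psi_n^2/(2n),$$
condition (1) holds with probability as close to one as desired, for a suitable constant $b$. The Hessian of $H$ on $W_0$ is the Fisher information matrix.

For example, the network $w_1\tanh(w_2x)$ with bounded inputs, Gaussian noise and true function zero has $H\asymp w_1^2w_2^2$ on $[-1,1]^2$. Here $\lambda=1/2$, $\rho=0$ and $N=\mu=4$, so $\theta=1/4$.

Third, several questions remain open.

1) A fixed temperature ratio $q\le e$, which corresponds to a fixed exchange ratio, gives $T\preceq n^{\theta+C\log q}$ by Theorem 1. We do not know whether this loss can really occur, or whether $O(\log n)$ temperatures always suffice.
2) We have not determined the exact optimum over nonlocal updates. Theorem 3 gives only a lower bound, which is void for $\rho=0$.
3) The constants and the powers of $\log n$ depend on $H$ and $d$, and we have not optimized them. We claim nothing about growing dimension or about the burn-in from a worst initial state.

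## VI. CONCLUSION

For analytic energy functions on a fixed compact convex semianalytic set, we have proved the following.

1) The least relaxation time of the exchange MC method among local designs is $n^\theta$ up to powers of $\log n$, where $\theta\in[0,1)$ is rational.
2) It is attained, up to such powers, by $(\log n)^2$ temperatures in geometric progression with random-walk Metropolis updates.
3) Under condition (R), $\theta$ lies between $\frac12\min(1,\lambda-\rho/2)$ and $\min(1,\lambda-\rho/2)$. In particular, the relaxation time is polylogarithmic exactly when $\lambda=\rho/2$.

Computing $\theta$ for normal mixtures and multilayer networks, and finding the optimal exponent for nonlocal updates, are left for future work.
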